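# Separating Tastes from Search in Index Models of Link Formation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a single network reveals if individuals link because they like each other or because they look for each other. We start from an index model with an unknown homophily function, additive fixed effects and an unknown shock distribution. We add a meeting stage in which each individual has her own unobserved search effort toward each observable type of partner, arbitrarily dependent on her fixed effect. No covariate is excluded from either stage, and average degree grows like a power of the network size. Suppose first that the fixed effects have a common bounded interval support. Under an overlap condition and a nondegeneracy condition on the shock CDF, the homophily function is identified up to a nonzero scalar. The fixed effects are identified up to an affine map, and the CDF and meeting rates up to one exponential tilt, except precisely when homophily is absent and the CDF belongs to an explicit family containing the logistic. Under full support both conditions can be dropped, and the identified set has at most two points after location and scale normalization. The second point reverses all tastes and requires an exponential left tail. The main step solves a composite functional equation without assuming differentiability.

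# 1 Introduction

A link requires that two parties meet and that they find the relationship worth having. A student with many friends may be likeable, or may simply go out a lot. Friends may resemble each other because people prefer their own kind, or because they spend their time where their own kind is found. The distinction matters, since policy can change who meets whom more easily than it can change tastes. Network data, however, usually record links and not meetings.

Building on Graham (2017), Gao (2020) studies the model

$$D_{ij}=\mathbf 1\{V_{ij}\ge U_{ij}\},\qquad V_{ij}:=w(X_i,X_j)+A_i+A_j,\qquad U_{ij}\sim_{iid}F. \tag{1}$$

He identifies the homophily function $w$, the fixed effects $A_i$ and the CDF $F$ up to location and scale. He also allows pairs to meet with a probability $p_nq(X_i,X_j)$ that depends on observables. Observably identical individuals then have the same opportunities, so the more popular one has the larger fixed effect. This ranking is the first step of his proof.

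This paper asks what remains identified when individuals also differ, unobservably, in how hard they search and for whom. We let $i$ and $j$ meet at the rate

$$p_n\,S_i(X_j)\,S_j(X_i),$$

where the unobserved function $S_i(\cdot)$ gives the effort that $i$ directs at each observable type. It may depend on $(X_i,A_i)$ in any way. Popularity then need not rank the fixed effects, and any pattern of link frequencies between groups can be produced by search alone. The substantive restriction is that search cannot be aimed at a partner's *unobserved* traits.

Tastes can nevertheless be separated from search. With fixed effects on a common bounded interval, and under overlap and nondegeneracy conditions, Theorem 1 identifies $w$ up to a nonzero scalar. In particular, the data determine whether homophily is entirely due to search. The theorem also gives the sharp identified set outside one exceptional case, in which $w\equiv0$ and $F$ is of "logistic type". In that case the fixed effects are not identified even up to an affine map. Theorem 2 gives the sharp identified set under full support, without the two extra conditions.

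The results separate the two standard specifications. With bounded support, the probit model is point identified. The logit model never is: a taste for similar partners is observationally equivalent to an equally strong taste for dissimilar ones.

Our argument takes double differences of log linking rates, which remove the search efforts and leave only the curvature of $\log F$. We must then decide when two different scales for the fixed effects can both make this curvature a function of a sum. An iteration argument shows that a nonaffine change of scale must be strictly convex or strictly concave. Convexity yields smoothness, and smoothness yields a differential equation for $F$.

This paper belongs to the literature on preferences and opportunities in network formation, which includes Currarini, Jackson, and Pin (2009). Zeng and Xie (2008) require opportunities to be known or to depend on different traits than preferences. Alvarez, Pinto, and Ponczek (2026) identify both stages of a strategic model using many networks, two observation periods, a known shock distribution and exclusion restrictions. They also show that one stationary cross-section does not generally suffice in their model. We have no strategic interaction, but use one network observed once, an unknown shock distribution and no excluded covariate. The fixed effects, although unobserved, supply the variation that an instrument would otherwise supply. Zeleneev (2026) allows rich latent heterogeneity in order to identify covariate effects, without separating a meeting stage.

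Several ingredients are borrowed. That nonlinearity can separate two probabilities observed only through their product is familiar from parametric models with observed regressors (Poirier, 1980; Lele and Keim, 2006). Differencing over tetrads follows Graham (2017) and Jochmans (2017). Our functional equation also arises in the theory of means. Allowing two different inner functions, Kiss (2022) solves it under continuous differentiability, and Kiss and Tóth (2026) under differentiability. Proposition 1 treats equal inner functions and a nowhere affine outer function, and requires only continuity.

Section 2 states the model and results. Section 3 discusses observational equivalence and normalization, and Section 4 contains the main proofs. Section 5 considers further restrictions, and Section 6 concludes.

# 2 Basic Model and Main Results

## 2.1 Model Specification

We observe $X_i$ and $D_{ij}\equiv D_{ji}$ for $i\neq j$ in $\{1,\dots,n\}$, generated by

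$$D_{ij}=M_{ij}\cdot\mathbf 1\{V_{ij}\ge U_{ij}\}, \tag{2}$$

where:

- $Z_i=(X_i,A_i,S_i)$ is the type of $i$, and $V_{ij}$ is the index in (1).
- $X_i$ has compact support $\mathcal X\subset\mathbb R^k$, which may be finite.
- $S_i:\mathcal X\to(0,\infty)$ is an *unobservable* continuous function, the search profile of $i$.
- $M_{ij}$ is an *unobservable* meeting indicator. Given the types, meetings are independent across dyads and have probabilities $\min\{1,p_nQ_{ij}\}$, where $Q_{ij}:=S_i(X_j)S_j(X_i)$.
- $p_n=n^{-\kappa}$ with $\kappa\in(0,1)$. We treat $\kappa$ as known, since the number of links is of order $n^{2-\kappa}$.

Gao's meeting process is the case $S_i(x)=q(X_i,x)^{1/2}$. Constant profiles give undirected socializing effort, as in Cabrales, Calvó-Armengol, and Zenou (2011). We write

$$K_{ij}:=Q_{ij}F(V_{ij}),\qquad f:=\log F.$$

**Assumption 1** (Homophily Function). *$w$ is symmetric and continuous, and $w(x,x)=0$.*

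**Assumption 2** (Shocks). *The $U_{ij}$ are i.i.d. across dyads and independent of types and meetings. Their CDF $F$ is continuous and strictly increasing on $\mathbb R$.*

**Assumption 3** (Random Sampling). *The $Z_i$ are i.i.d., $K_{ij}$ is bounded, and $\mathbb E[Q_{ij}^{2/\kappa}]<\infty$.*

A *structure* consists of $w$, $F$ and the law of $Z_i$. Tildes denote a second structure.

**Definition 1** (Equivalence). Two structures are *equivalent* if there is a joint law of $(Z_i,\tilde Z_i)$, with the given marginals and $\tilde X_i=X_i$, such that $\tilde K_{ij}=K_{ij}$ almost surely for independent draws $i,j$. We call such a law a *coupling*.

Section 3 shows that this is exactly observational equivalence in one large network. Our identification results hold under every coupling, so they concern the realized $A_i$ and $Q_{ij}$.

The *index range* is $\mathcal U:=\{w(x,x')+a+b:\ x,x'\in\mathcal X,\ a,b\in Supp(A_i)\}$.

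**Definition 2** (Tilt). The second structure is a *tilt* of the first, with parameters $(\beta,c,\lambda,m)$ and $c\ne0$, if

$$\begin{gathered}\tilde A_i=cA_i+\beta,\qquad \tilde w=cw,\qquad \tilde Q_{ij}=e^{-\lambda V_{ij}-m}Q_{ij},\\ \tilde F(cu+2\beta)=e^{\lambda u+m}F(u)\quad\text{for all }u\in\mathcal U.\end{gathered} \tag{3}$$

A tilt moves the factor $e^{\lambda V_{ij}+m}$ from one stage to the other and leaves $K_{ij}$ unchanged. It is implemented by the profiles

$$\tilde S_i(x)=S_i(x)\exp\{-\lambda A_i-\tfrac12\lambda w(X_i,x)-\tfrac12m\}. \tag{4}$$

## 2.2 Bounded Support Setting

All intervals below have positive length, and $I^\circ$ denotes the interior of $I$.

**Assumption 4** (Bounded Support with Overlap). *For an unknown compact interval $I$, $Supp(A_i\mid X_i=x)=I$ for almost every $x$. The union of the open intervals $w(x,x')+2I^\circ$ over $x,x'\in\mathcal X$ is connected.*

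**Assumption 5** (Nondegeneracy). *There are no $t\neq0$, $\gamma\in\mathbb R$ and interval $J$, with $J\subset\mathcal U$ and $J+t\subset\mathcal U$, such that $f(u+t)-\gamma f(u)$ is affine on $J$.*

**Discussion of Assumptions**

The interval $I$ may be arbitrarily short. Overlap holds automatically if $\mathcal X$ is connected. It plays the role of the support conditions in Gao (2020, Appendix F), and makes $\mathcal U$ a compact interval.

Assumption 5 requires no smoothness. Suppose it fails for a real-analytic $F$. The affine function then extends to $\mathbb R$ and vanishes at $+\infty$, so $f(u+t)\equiv\gamma f(u)$. This is impossible when $f(u+t)/f(u)\to1$ as $u\to-\infty$. Hence the normal, logistic and Student distributions satisfy the assumption.

Taking $\gamma=e^{\delta t}$ shows that Assumption 5 rules out

$$f''(u)=Ce^{\delta u}\quad\text{on a subinterval of }\mathcal U,\qquad C,\delta\in\mathbb R. \tag{5}$$

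Some such condition is needed. If $f$ is affine, the search profiles absorb the whole index. If $f$ is quadratic, they absorb $w$. For the Gumbel CDF, $f(u)=-e^{-u}$, they absorb the addition of a constant to $e^{-A_i}$, whatever $w$ is.

**Definition 3** (Logistic Type). $F$ is of *logistic type* on an interval if, on that interval,

$$F(u)=e^{\theta u}h(u)^{\gamma},\qquad h>0,\qquad h''=\nu h,$$

for some constants $\theta$, $\nu$ and $\gamma\neq0$.

Examples are the logistic CDF $\Lambda(u)=e^{u/2}/(2\cosh(u/2))$, the uniform and exponential CDFs inside their supports, and their positive powers.

**Theorem 1 (Identification under Bounded Support).** *Maintain Assumptions 1–5 for the true structure and for all alternatives.*

*(i) Every equivalent structure has $\tilde w=cw$ for some $c\neq0$.*

*(ii) Suppose that $w\not\equiv0$, or that $F$ is not of logistic type on $\mathcal U$. Then every equivalent structure is a tilt. The parameters $(\beta,c,\lambda,m)$ occur if and only if $e^{\lambda u+m}F(u)$ is less than one on $\mathcal U$ and is strictly increasing there when $c>0$, or strictly decreasing there when $c<0$.*

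*(iii) Suppose that $w\equiv0$ and $F$ is of logistic type on $\mathcal U$. Then there is an equivalent structure, with a coupling under which $\tilde A_i$ is a nonaffine function of $A_i$.*

In case (ii), giving every individual an unknown function costs only a sign and two scalars beyond location and scale. One of the scalars, $m$, is the overall meeting rate.

## 2.3 Full Support Setting

**Assumption 4′** (Full Support). *$Supp(A_i\mid X_i=x)=\mathbb R$ for almost every $x$.*

**Theorem 2 (Identification under Full Support).** *Maintain Assumptions 1–3 and 4′ for the true structure and for all alternatives. Every equivalent structure is a tilt.*

*(i) The tilts with $c>0$ are those with $\lambda=m=0$.*

*(ii) Tilts with $c<0$ exist if and only if, for some $\lambda_0>0$, the function $e^{-\lambda_0u}F(u)$ is bounded and strictly decreasing on $\mathbb R$ and $\mathbb E[(Q_{ij}e^{\lambda_0V_{ij}})^{2/\kappa}]<\infty$. All of them have $\lambda=-\lambda_0$ and the same $m$.*

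Thus $(w,A,F,Q)$ is identified up to location and scale alone, unless $F(u)\sim Ce^{\lambda_0u}$ as $u\to-\infty$ for some $C,\lambda_0>0$.

# 3 Observational Equivalence and Normalization

The following lemma justifies Definition 1. It adapts known arguments from graph limit theory and is proved in the Appendix.

**Lemma 1** (What One Network Reveals). *Let two structures satisfy Assumptions 1–3. If they are equivalent, the total variation distance between their laws for $(X_i,D_{ij})_{i,j\le n}$ tends to zero. Otherwise, some sequence of tests distinguishes them with both error probabilities tending to zero.*

Gao (2020) fixes location and scale by setting two quantiles of $F$ to $0$ and $1$. Under full support, this leaves one or two points in our identified set for $(w,A,F,Q)$. Under bounded support, $m$ changes the level of $F$, so its quantiles are no longer tied to the data. One can instead set $I=[0,1]$.

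Neither $\lambda$ nor the sign of $c$ is a normalization. Both affect the network that would form if meetings were made uniform, as Subsection 5.2 illustrates.

# 4 Proof of Main Results

Call a function $G(p,q)$ *separable* if it is the sum of a function of $p$ and a function of $q$. Equivalently, all its double differences

$$G(p,q)-G(p,q')-G(p',q)+G(p',q')$$

vanish. We repeatedly use Pexider's classical result: if $f$ is continuous and $f(a+b)$ is separable on a product of intervals $J\times J'$, then $f$ is affine on $J+J'$.

## 4.1 Differencing Out the Search Profiles

Fix a coupling of two equivalent structures. Let $\mathcal R$ be the support of $(X_i,A_i,\tilde A_i,\log\tilde S_i-\log S_i)$ in $\mathcal X\times\mathbb R^2\times C(\mathcal X)$. Take logarithms in $K_{ij}=\tilde K_{ij}$. By continuity, any two points $(x,a,\tilde a,s)$ and $(x',b,\tilde b,s')$ of $\mathcal R$ satisfy

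$$f(\omega+a+b)-\tilde f(\tilde\omega+\tilde a+\tilde b)=s(x')+s'(x),$$

where $\omega:=w(x,x')$ and $\tilde\omega:=\tilde w(x,x')$.

Let $R_x$ be the closure of the set of $(a,\tilde a)$ such that $(x,a,\tilde a,s)\in\mathcal R$ for some $s$. Then $(A_i,\tilde A_i)\in R_{X_i}$ almost surely. Vanishing of double differences passes to closures, so

$$f(\omega+a+b)-\tilde f(\tilde\omega+\tilde a+\tilde b)\quad\text{is separable on }R_x\times R_{x'}. \tag{6}$$

For $x$ in a set $\mathcal X_0$ of probability one, the conditional law given $X_i=x$ is carried by $\mathcal R$, and the support assumption holds for both structures. The two projections of $R_x$ are then dense in $Supp(A_i)$ and $Supp(\tilde A_i)$. From now on $x,x'\in\mathcal X_0$. This set is dense in $\mathcal X$, so conclusions about $w$ and $\tilde w$ extend by continuity.

## 4.2 A Functional Equation without Differentiability

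**Proposition 1.** *Let $g:I\to\tilde I$ be a nonaffine homeomorphism between compact intervals. Let $f$ and $\tilde f$ be any continuous functions on $2I$ and $2\tilde I$, with $f$ affine on no subinterval. Suppose that $f(a+b)-\tilde f(g(a)+g(b))$ is separable on $I\times I$.*

*Then $f$, $\tilde f$ and $g$ are $C^\infty$ on the interiors of their domains, and $g'\neq0$ there. Moreover, on these interiors,*

$$f''=\pm h^{-2},\qquad (1/g')'(a)=\alpha\,h(2a), \tag{7}$$

*where $\alpha\neq0$, $h>0$ on $2I$, and $h''=\nu h$ for a constant $\nu$.*

*Proof.* Replacing $g$ by $-g$ and reflecting $\tilde f$ if necessary, let $g$ be increasing. Write $I=[\underline a,\overline a]$.

**Step 1: $g$ is strictly convex or strictly concave.** For $0<t<\overline a-\underline a$, put

$$\Delta_t(a):=g(a+t)-g(a),\qquad a\in I_t:=[\underline a,\overline a-t].$$

We claim that $\Delta_t$ is either injective or constant.

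Suppose that $\Delta_t(b_1)=\Delta_t(b_2)=\tau$ with $b_1<b_2$. Extend $g$ to an increasing homeomorphism of $\mathbb R$, and define

$$\psi(a):=g^{-1}(g(a+t)-\tau).$$

This is an increasing homeomorphism whose fixed points in $I_t$ are the solutions of $\Delta_t=\tau$. It therefore maps $B:=[b_1,b_2]$ onto itself. By construction,

$$g(a+t)+g(b)=g(\psi a)+g(\psi^{-1}b+t).$$

Let $\mu(a,a';b,b')$ be the double difference of $f(a+b+t)$. Apply separability once at the arguments $(a+t,b)$ and once at $(\psi a,\psi^{-1}b+t)$. The values of $\tilde f$ agree, so

$$\mu(a,a';b,b')=\mu(\psi a,\psi a';\psi^{-1}b,\psi^{-1}b') \tag{8}$$

whenever all eight points lie in $I_t$.

If $\Delta_t$ is not constant, there is an open interval $J\subset I_t$ that contains no fixed point of $\psi$ but has a fixed endpoint. One of $\psi$ and $\psi^{-1}$ maps $J$ into itself, and its iterates converge to that endpoint. Take $a,a'\in J$ and $b,b'\in B$, and iterate (8) in this direction. The first two arguments converge to the same point, while the last two stay in $B$. Uniform continuity of $f$ gives $\mu(a,a';b,b')=0$. Hence $f$ is affine on $J+B+t$, a contradiction. This proves the claim.

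Suppose that some $\Delta_t$ is constant. For all small $s>0$,

$$\Delta_s(\underline a+t)-\Delta_s(\underline a)=\Delta_t(\underline a+s)-\Delta_t(\underline a)=0.$$

By the claim, every such $\Delta_s$ is constant. Then $g$ is affine, contrary to hypothesis.

Thus every $\Delta_t$ is strictly monotone. The direction does not depend on $t$, because $\Delta_t(\overline a-t)-\Delta_t(\underline a)$ is continuous in $t$ and never zero. Comparing $\Delta_t(a)$ with $\Delta_t(a+t)$ completes the step.

It follows that $g$ is locally bi-Lipschitz on $I^\circ$. Its right derivative $g'$ is positive and strictly monotone there.

**Step 2: Lipschitz continuity.** By symmetry, the hypothesis reads

$$f(a+b)-\sigma(a)-\sigma(b)=\tilde f(g(a)+g(b)), \tag{9}$$

with $\sigma(a):=\frac12[f(2a)-\tilde f(2g(a))]$. Multiply by $g'(a)$ and integrate over $[a_0,a_1]\subset I^\circ$:

$$\sigma(b)\,[g(a_1)-g(a_0)]=\int_{a_0}^{a_1}f(a+b)g'(a)\,da-\int_{g(a_0)+g(b)}^{g(a_1)+g(b)}\tilde f(v)\,dv+\text{const}.$$

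The first integral is Lipschitz in $b$, because $f$ is bounded and $g'\mathbf 1_{[a_0,a_1]}$ has bounded variation. The second is locally Lipschitz on $I^\circ$. Hence so is $\sigma$.

Given $u_0\in2I^\circ$, write $u_0=a_0+b_0$ with distinct $a_0,b_0\in I^\circ$. For $a$ near $a_0$, define $b(a)$ by $g(a)+g(b(a))=g(a_0)+g(b_0)$. By (9), $f(a+b(a))$ is Lipschitz in $a$.

Each difference quotient of $a+b(a)$ is one minus the ratio of a slope of $g$ near $a_0$ to a slope of $g$ near $b_0$. By Step 1, these quotients have one sign and are bounded away from zero. So $a\mapsto a+b(a)$ has a Lipschitz inverse, and $f$ is Lipschitz near $u_0$. Setting $a=b$ in (9) shows that $\tilde f$ is locally Lipschitz too.

**Step 3: Smoothness.** We may now differentiate (9) almost everywhere, in $a$ and in $b$, and eliminate $\tilde f'$. With $r:=1/g'$ and $\rho:=r\sigma'$, this gives

$$f'(a+b)\,[r(a)-r(b)]=\rho(a)-\rho(b)\quad\text{a.e.} \tag{10}$$

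This equation is known from work on the Cauchy mean value theorem (Balogh, Ibrogimov, and Mityagin, 2016; Kiss and Páles, 2018). Since we have it only almost everywhere, we finish directly, using a standard averaging device (see Járai, 2005).

Take $u_0=a_0+b_0$ as above and a smooth probability density $\eta$ supported close to $a_0$. For almost every $u$ near $u_0$,

$$f'(u)\int[r(a)-r(u-a)]\eta(a)\,da=\int[\rho(a)-\rho(u-a)]\eta(a)\,da.$$

Both integrals are $C^\infty$ in $u$. The first is nonzero because $r$ is strictly monotone. So $f$ is $C^\infty$.

Next fix $a_0\in I^\circ$. As $f'$ is nonconstant on $a_0+I^\circ$, we can choose $b_1,b_2$ such that $f'(a_0+b_1)\ne f'(a_0+b_2)$ and (10) holds at both for almost every $a$. Solving these two linear equations shows that $r$ and $\rho$ agree almost everywhere near $a_0$ with smooth functions. Hence $g$, $\sigma$ and $\tilde f$ are smooth, and (10) holds everywhere.

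**Step 4: Solution.** Applying $\partial_a\partial_b$ to (10) gives

$$f'''(a+b)[r(a)-r(b)]+f''(a+b)[r'(a)-r'(b)]=0.$$

Let $W$ be a component of the nonempty open set $\{f''\neq0\}$, and put $h:=|f''|^{-1/2}$ on $W$. For $2s\in W$ and small $y$, taking $a=s+y$ and $b=s-y$ gives

$$h(2s)[r'(s+y)-r'(s-y)]=2h'(2s)[r(s+y)-r(s-y)].$$

Differentiate once, and then three times, in $y$ at $y=0$. The two resulting equations say that $r'(s)/h(2s)$ and $r'''(s)/h(2s)$ are constant. The first constant, $\alpha$, is nonzero because $r$ is strictly monotone. Therefore $h''=\nu h$ for a constant $\nu$.

Such an $h$ is bounded on $W$, so $|f''|$ is bounded away from zero there. Hence $W=2I^\circ$. Finally, $h$ cannot vanish at an endpoint $u_*$ of $2I$, since then $|f''(u)|\ge C(u-u_*)^{-2}$ for some $C>0$, and $f$ would be unbounded. □

## 4.3 Identification of the Fixed Effects

In Subsections 4.3–4.5 we impose the assumptions of Theorem 1.

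The compact set $R_x$ projects onto $I$ and onto $\tilde I$. If it contains $(a,\tilde a)$ and $(a',\tilde a)$, then (6) with $x'=x$ makes $f(a+b)-f(a'+b)$ constant in $b\in I$. Assumption 5 gives $a=a'$. The same argument applies to the other coordinate. So $R_x$ is the graph of a homeomorphism $g_x:I\to\tilde I$.

Since (5) is excluded, neither $f$ nor $\tilde f$ is affine on any subinterval of its index range. By Proposition 1, each $g_x$ is smooth on $I^\circ$, and $r_x:=1/g_x'$ is either constant or strictly monotone.

**Maps with the same direction coincide.** Suppose that $g_x$ and $g_{x'}$ are both increasing or both decreasing. They then agree at $\underline a$ and $\overline a$, so they are equal if both are affine. Otherwise, Proposition 1 with the structures exchanged shows that $\tilde f$ is strictly convex or strictly concave on $2\tilde I$. For $g\in\{g_x,g_{x'}\}$, the double difference over $\{\underline a,a\}\times\{\underline a,\overline a\}$ expresses

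$$\tilde f(g(a)+g(\overline a))-\tilde f(g(a)+g(\underline a))$$

in terms of $f$, $\tilde f$, $a$ and the endpoint values of $g$. The displayed expression is strictly monotone in $g(a)$. Hence $g_x(a)=g_{x'}(a)$.

**An equation across groups.** Apply $\partial_a\partial_b$ to (6), in the sense of distributions on $I^\circ\times I^\circ$:

$$f''(\omega+a+b)=\tilde f''(\tilde\omega+g_x(a)+g_{x'}(b))\,g_x'(a)\,g_{x'}'(b). \tag{11}$$

The operator $T\mapsto\partial_a(r_x(a)T)-\partial_b(r_{x'}(b)T)$ annihilates the right side. Thus

$$f'''(\omega+a+b)[r_x(a)-r_{x'}(b)]+f''(\omega+a+b)[r_x'(a)-r_{x'}'(b)]=0. \tag{12}$$

Near a point where $r_x(a)\neq r_{x'}(b)$, divide by this difference. Change coordinates to $u=\omega+a+b$ and $b$, and average over $b$ against a smooth density. We obtain

$$f'''(u)=\delta(u)f''(u) \tag{13}$$

locally, with $\delta$ smooth. So $f''=C\exp\int\delta$ there, and $C\neq0$ because $f$ is nowhere affine. There are now two cases.

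**Case A: some $g_x$ is affine.** Suppose that $g_{x'}$ has the opposite direction. Then $r_x$ and $r_{x'}$ have opposite signs, so (13) applies. The coefficients in (12) depend only on $b$, so $\delta$ is constant. This gives (5), a contradiction. All the maps therefore have the same direction, and they coincide. Hence $\tilde A_i=cA_i+\beta$ almost surely, with $c\ne0$.

**Case B: no $g_x$ is affine.** For any $x,x'$, either $r_x$ and $r_{x'}$ have opposite signs, or they are the same strictly monotone function. In both cases, each $u\in\omega+2I^\circ$ can be written as $\omega+a+b$ with $a,b\in I^\circ$ and $r_x(a)\neq r_{x'}(b)$. By (13), $f''$ is continuous and nonzero on each interval $\omega+2I^\circ$.

The union of these intervals is unchanged by restricting to the dense set $\mathcal X_0$. It is connected by Assumption 4, so $f''$ has a single sign on it. The same holds for $\tilde f''$. By (11), the sign of $g_x'g_{x'}'$ is the same for all pairs, including $x'=x$. So all the maps have the same direction and equal a single $g$.

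Apply Proposition 1 to $f(\omega+\cdot)$, $\tilde f(\tilde\omega+\cdot)$ and $g$. By (7), $f''(\omega+2a)$ and $f''(2a)$ are both nonzero multiples of $[(1/g')'(a)]^{-2}$. Hence $f(u+\omega)-\gamma f(u)$ is affine on $2I$ for some $\gamma$, and Assumption 5 gives $\omega=0$. Thus $w\equiv0$, and symmetrically $\tilde w\equiv0$.

Finally, the function $h$ in (7) satisfies

$$(\log h)''=C_h\,h^{-2},\qquad\text{where } C_h:=\nu h^2-(h')^2\text{ is constant}. \tag{14}$$

If $C_h=0$, then $\log h$ is affine and (7) gives (5). So $C_h\neq0$, and $f$ is a nonzero multiple of $\log h$ plus an affine function. Case B therefore occurs only when $w\equiv\tilde w\equiv0$ and $F$ is of logistic type on $\mathcal U=2I$.

## 4.4 Identification of the Homophily Function and the CDF

Consider Case A. Put $\hat f(u):=\tilde f(cu+2\beta)$ and $d:=\tilde\omega/c-\omega$. By (6) and Pexider's result,

$$\hat f(u+d)-f(u)\quad\text{is affine on }\omega+2I. \tag{15}$$

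Suppose that the intervals $\omega+2I^\circ$ of two pairs intersect, and let $d,d'$ be their offsets. Then $\hat f(u+d)-\hat f(u+d')$ is affine on the intersection. Assumption 5 for the second structure gives $d=d'$. By connectedness, all pairs have the same offset. It is zero when $x'=x$, so $\tilde w=cw$.

Now (15) says that $\hat f-f$ is locally affine on the interior of $\mathcal U$. So it equals $\lambda u+m$ on $\mathcal U$. The formula for $\tilde Q_{ij}$ in (3) follows from $\tilde K_{ij}=K_{ij}$. Together with Case B, this proves part (i) of Theorem 1 and the first claim of part (ii).

## 4.5 Sharpness and the Exceptional Case

The conditions on $(\beta,c,\lambda,m)$ in part (ii) are necessary by Assumption 2. If they hold, extend the function $\tilde F$ in (3) to a continuous, strictly increasing CDF, and use the profiles (4). Assumptions 1–5 are preserved, since $V_{ij}$ is bounded and Assumption 5 is unaffected by an affine change of variable or an added affine function. This proves part (ii).

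For part (iii), let $F(u)=e^{\theta u}h(u)^\gamma$ on $2I$, and extend $h$ to $\mathbb R$ by its differential equation. As $f$ is not affine, $C_h\neq0$. We construct a nonaffine homeomorphism $g$ such that $h>0$ on $2g(I)$ and

$$\log h(g(a)+g(b))-\log h(a+b)\quad\text{is separable}. \tag{16}$$

If $\nu=0$, then $h(u)=h_1(u-2a_0)$ with $h_1\ne0$ and $a_0\notin I$. Take $g(a)=a_0+1/(a-a_0)$. Then

$$h(g(a)+g(b))=\frac{h(a+b)}{(a-a_0)(b-a_0)}.$$

If $\nu\neq0$, let $g_t$ be the flow of $\dot a=h(2a)$, for small $t$. Both $y=h$ and $y=h'$ satisfy $y(2a)+y(2b)=2y(a+b)\cosh(\sqrt\nu\,(a-b))$. Hence

$$\frac{d}{dt}\log h(g_t(a)+g_t(b))=h'(2g_t(a))+h'(2g_t(b)).$$

Integrating in $t$ gives (16). As $t\to0$, $(g_t(a)-a)/t$ converges to the nonaffine function $h(2a)$. So some $g_t$ is nonaffine, and we take it as $g$.

Set $\tilde A_i=g(A_i)$, $\tilde w=0$ and $\tilde F(u)=e^{\tilde\theta u+\tilde m}h(u)^\gamma$ on $2g(I)$. Choose $\tilde\theta$ large and $\tilde m$ sufficiently negative, so that $\tilde F$ extends to a continuous, strictly increasing CDF. By (16), equation (9) holds with a continuous $\sigma$. The profiles $\tilde S_i=S_ie^{\sigma(A_i)}$ then give $\tilde K_{ij}=K_{ij}$.

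Assumptions 1–4 clearly hold. By (14), a failure of Assumption 5 would make $h(u+t)/h(u)$ constant on an interval, for some $t\ne0$. This is impossible because $(\log h)'$ is strictly monotone on $2g(I)$. Theorem 1 is proved. □

## 4.6 Identification under Full Support

We now prove Theorem 2. Fix $x$, and write $p=(a,\tilde a)$ and $q=(b,\tilde b)$ for points of $R_x$. By (6),

$$f(a+b)-\tilde f(\tilde a+\tilde b)=\sigma(p)+\sigma(q),\qquad\sigma(p):=\tfrac12[f(2a)-\tilde f(2\tilde a)]. \tag{17}$$

Both $f$ and $\tilde f$ increase from $-\infty$ to $0$, and both projections of $R_x$ are dense in $\mathbb R$.

No sequence in $R_x$ has $b\to+\infty$ and $\tilde b\to z$ with $z$ finite. Otherwise (17) would give $\sigma(p)=\frac12\tilde f(2z)-\tilde f(\tilde a+z)$ for every $p$, and hence

$$f(a+b)=\tilde f(\tilde a+\tilde b)-\tilde f(\tilde a+z)-\tilde f(\tilde b+z)+\tilde f(2z)$$

for all $p,q$. With $\tilde a<z$ and $\tilde b\to+\infty$, the right side has a positive limit, whereas $f<0$. The same exclusion holds with the coordinates exchanged.

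Suppose first that both coordinates tend to $+\infty$ along some sequence. Then (17) gives $\sigma\equiv0$. With $H:=\tilde f^{-1}\circ f$, we get $\tilde a=H(2a)/2$ and $2H(a+b)=H(2a)+H(2b)$ on a dense set. So $H$ is affine, and $R_x$ is an increasing line.

Otherwise, whenever one coordinate tends to $+\infty$ in $R_x$, the other tends to $-\infty$. Then $\sigma$ is unbounded in both directions. For $p'=(a',\tilde a')\in R_x$, (17) gives

$$\sigma(p)-\sigma(p')=[f(a+b)-f(a'+b)]-[\tilde f(\tilde a+\tilde b)-\tilde f(\tilde a'+\tilde b)]. \tag{18}$$

Letting $\tilde b\to+\infty$ shows that $\sigma$ is a nondecreasing function of $a$. Letting $b\to+\infty$ shows that it is a nonincreasing function of $\tilde a$. Consequently $b\to-\infty$ forces $\sigma(q)\to-\infty$, which forces $\tilde b\to+\infty$. By (18), density and continuity,

$$\sigma(p)-\sigma(p')=\lim_{u\to-\infty}[f(u+a-a')-f(u)].$$

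The values of $t$ for which $\lim_{u\to-\infty}[f(u+t)-f(u)]$ exists and is finite form a dense subgroup of $\mathbb R$. On it the limit is additive and nondecreasing, hence linear. So $\sigma$ is a nonconstant affine function of $a$, and symmetrically of $\tilde a$. Thus $R_x$ is a decreasing line.

In both cases $R_x$ is a line $\tilde a=c_xa+\beta_x$, and $\tilde f(c_xu+2\beta_x)-f(u)$ is affine on $\mathbb R$. The derivation of (12) now gives $(1/c_x-1/c_{x'})f'''=0$. Since $f$ is not a polynomial, $c_x$ is a constant $c$.

If $\tilde f(u+t)-\tilde f(u)$ is affine on $\mathbb R$, it is zero by its limit at $+\infty$, so $t=0$. This shows first that $\beta_x$ is a constant $\beta$. It then shows that $d=0$ in (15), which now holds on $\mathbb R$. The second structure is therefore a tilt.

If $c>0$, letting $u\to+\infty$ in (3) gives $\lambda=m=0$, and all such tilts are admissible. If $c<0$, then $\tilde F$ satisfies Assumption 2 exactly when $e^{\lambda u+m}F(u)$ decreases strictly from $1$ to $0$. This is the condition on $F$ in part (ii), with $\lambda_0=-\lambda$. It gives $F(u)\sim e^{\lambda_0u-m}$ at $-\infty$, which determines $\lambda_0$ and $m$. The moment condition is Assumption 3 for $\tilde Q_{ij}$. When both conditions hold, (3) and (4) define the alternative structure. □

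# 5 Extensions

## 5.1 Known Shock Distributions

**Corollary 1** (Probit and Logit). *Maintain Assumptions 1–4, and suppose that $F$ is known.*

*(i) If $F$ is standard normal, then $w$, $A_i$ and $Q_{ij}$ are point identified.*

*(ii) If $F=\Lambda$ and $w\not\equiv0$, the identified set consists of $(w,A_i,Q_{ij})$ and $(-w,-A_i,e^{V_{ij}}Q_{ij})$.*

*(iii) If $F=\Lambda$ and $w\equiv0$, the identified set contains the fixed effects $\tilde A_i=\log\tan(\arctan e^{A_i}+t)$ for all small $t$.*

*Proof.* Both CDFs satisfy Assumption 5. Both are analytic, so the identity for $\tilde F$ in (3) extends to $\mathbb R$.

(i) If the normal CDF were of logistic type on an interval, it would be so on $\mathbb R$ by analyticity. Positive solutions of $h''=\nu h$ on $\mathbb R$ have $|\log h|=O(|u|)$, whereas $f(u)\sim-u^2/2$ at $-\infty$. So Theorem 1(ii) applies. The same tail rules out $c<0$. For $c>0$, the limit at $+\infty$ gives $\lambda=m=0$, and then $c=1$ and $\beta=0$.

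(ii) Differentiating the logarithm of that identity twice gives $c^2\Lambda'(cu+2\beta)=\Lambda'(u)$. Comparing maxima gives $c=\pm1$ and $\beta=0$. The value $c=-1$ occurs because $\Lambda(-u)=e^{-u}\Lambda(u)$.

(iii) With $e^{A_i}=\tan\phi_i$, we have

$$\Lambda(A_i+A_j)=\frac{\sin\phi_i\sin\phi_j}{\cos(\phi_i-\phi_j)}.$$

Adding $t$ to every angle changes only the numerator, which the search profiles absorb. □

## 5.2 Further Restrictions and Counterfactuals

If meetings were made uniform, the ratio of the linking probabilities of two dyads would be $F(V_{ij})/F(V_{kl})$. Let $\lambda_*\ge0$ be the infimum of the difference quotients of $f$ on $\mathcal U$.

**Corollary 2.** *Suppose that Theorem 1(ii) applies.*

*(i) If $\mathrm{Cov}(\log Q_{ij},A_i\mid X_i,X_j)=0$ is also maintained, then $\lambda=0$ and $c>0$. The counterfactual ratio is point identified.*

*(ii) If only $c>0$ is imposed, for example through the known sign of one nonzero value of $w$, then the sharp identified set of the ratio for $V_{ij}>V_{kl}$ is*

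$$\left[e^{-\lambda_*(V_{ij}-V_{kl})}\frac{F(V_{ij})}{F(V_{kl})},\ \infty\right),$$

*and its lower endpoint exceeds one.*

*Proof.* (i) Under (3), the covariance becomes $-c\lambda\,\mathrm{Var}(A_i\mid X_i)$. So $\lambda=0$, and monotonicity gives $c>0$.

(ii) The function $f(u)+\lambda u$ is nondecreasing on $\mathcal U$ exactly when $\lambda\ge-\lambda_*$. It is then strictly increasing, since $f$ is nowhere affine. Apply Theorem 1(ii). □

The restriction in part (i) holds when meetings depend only on observables. Under the conditions of Theorem 1(ii), it therefore extends Gao's result for that model to bounded support, up to the overall meeting rate.

# 6 Conclusion

In the additive index model, unobserved search can imitate any pattern of link frequencies between groups, but it cannot imitate the curvature of $\log F$. Under our support and nondegeneracy conditions, that curvature determines homophily in tastes up to scale and sign. Outside the logistic-type case without homophily, it also determines the fixed effects up to an affine map. The logit specification leaves the sign undetermined, so with unobserved search an outside restriction is needed to distinguish homophily from heterophily.

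The results rely on an additive index, a common shock distribution and search that cannot target unobserved traits. They do not cover networks of bounded average degree, and we give no estimator or convergence rate. It would be useful to know how quickly precision deteriorates as a structure approaches the exceptional family.

# Appendix

## A Proof of Lemma 1

The proof combines subgraph counts, as in Bickel, Chen, and Levina (2011), with the edge subdivision argument of Borgs, Chayes, and Lovász (2010).

By Assumption 3, $n^2\,\mathbb P(Q_{12}>n^\kappa)\to0$. So the cap on meeting probabilities is slack for every dyad with probability tending to one. Up to a vanishing total variation error, we may therefore take links to be conditionally independent with probabilities $p_nK_{ij}$. The first claim follows.

For the second claim, suppose that no consistent test exists. For a loopless multigraph $H$ on $\{1,\dots,v\}$ and a bounded measurable $\chi$, put

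$$t(H,\chi):=\mathbb E\Big[\chi(X_1,\dots,X_v)\prod_{ij\in E(H)}K_{ij}\Big].$$

**Long subdivisions are estimable.** Fix an integer $L>1/(1-\kappa)$. Form a simple graph $H'$ by replacing each edge of $H$ with a path of length at least $L$. Average $\chi\prod_{e\in E(H')}(D_e/p_n)$ over all injective placements of $H'$ among the $n$ individuals. This statistic has mean $t(H',\chi)$.

Disjoint placements are independent. Pairs of placements sharing $v'\ge1$ vertices and $e'$ edges contribute $O(n^{-v'+\kappa e'})$ to the variance. A subgraph containing a whole path of length $\ell$ contains its $\ell-1$ internal vertices. A subgraph containing only part of the path has at least as many of its internal vertices as of its edges. Hence $e'\le v'L/(L-1)<v'/\kappa$, and the variance tends to zero. The two structures must therefore agree on every $t(H',\chi)$.

**Subdivisions can be removed.** Fix all path lengths but one, say $\ell$. Let $(\zeta_j,\varphi_j)$ be the orthonormal eigenpairs, with $\zeta_j\neq0$, of the Hilbert–Schmidt operator with kernel $K$. For a bounded function $G$ of the types at the ends of this path,

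$$t(H',\chi)=\sum_j\zeta_j^{\ell}\,\langle G,\varphi_j\otimes\varphi_j\rangle=\int y^{\ell-1}\,d\pi(y),\qquad \ell\ge1.$$

Here $\pi$ is a compactly supported signed measure with no atom at zero. It is finite by the Cauchy–Schwarz inequality. If the two structures agree for all $\ell\ge L$, the Weierstrass theorem gives $y^{L-1}\pi=y^{L-1}\tilde\pi$. Thus $\pi=\tilde\pi$, and they agree for $\ell=1$.

Repeating this one path at a time shows that all $t(H,\chi)$ agree. Since $K$ and $\tilde K$ are bounded, the infinite arrays $(X_i,K_{ij})$ and $(\tilde X_i,\tilde K_{ij})$ have the same law.

**Construction of a coupling.** Draw an array from this law. Given the array, draw $(Z_i)$ and $(\tilde Z_i)$ independently from their conditional laws. The sequence $(Z_i,\tilde Z_i)$ is exchangeable. By de Finetti's theorem, it is i.i.d. given a random probability measure $\Gamma$. By the law of large numbers, $\Gamma$ almost surely has the required marginals. Since $X_1=\tilde X_1$ and $K_{12}=\tilde K_{12}$ almost surely, almost every realization of $\Gamma$ is a coupling. □
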